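\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\DT}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}

\title{Implicit solvers with linear cost per time step for degenerate
parabolic equations on uniform grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contribution of this paper is a nonlinear multigrid method that integrates
$u_t=\nabla\cdot(D(u)\nabla u)$ implicitly with $O(N)$ operations per time step,
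on a uniform dyadic periodic grid with $N$ nodes in any dimension. The
diffusivity is an arbitrary nonnegative locally integrable function, nothing is
assumed on the free boundaries, and the constant in the operation count depends
only on the dimension. The scalar equation of a nonlinear Jacobi update is
counted as one operation. We prove first order convergence in $H^{-1}$ on bounded
time intervals, algebraic errors included, for time steps proportional to the
mesh size and for bounded data of bounded variation with Lipschitz Kirchhoff
transform. The main point is that the coarse grid nonlinearities can be stored
with a number of parameters per node that is independent of $N$: the resulting
errors are controlled by the dissipation of the equation and by the total
variation of the data. The constants are large, and the result is a complexity
theorem rather than a tuned algorithm.

\medskip\noindent{\bf AMS SC: 65M55, 65M15 (65H10, 65Y20, 35K65)}
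\end{abstract}

\section{Introduction}

The subject of this paper is the cost of integrating the equation
\begin{equation}\label{eq:pde}
\frac{\partial u}{\partial t}=\nabla\cdot(D(u)\nabla u)=\Delta\Phi(u),
\qquad \Phi(u)=\int_0^uD(z)\,dz,
\end{equation}
where $D\ge0$ is locally integrable on $\R$ and may vanish on any set. This class
contains the porous medium and fast diffusion equations, the one- and two-phase
Stefan problems, and laws with infinitely many degeneracies
\citep[see][for background]{Vazquez}. Implicit schemes allow a time step $\DT$ of
the order of the mesh size $h$, but each step is a nonlinear system in
$N=h^{-d}$ unknowns.

Our starting point is the work of \citet{DSS}, who asked how cheaply these steps
can be performed. They combined Newton's method, under a restriction
$\DT\le Ch$, with Krylov solvers preconditioned by multigrid. For Barenblatt
solutions they observed first order convergence and iteration counts almost
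independent of $h$, that is, a cost of order $N$ per time step. Their analysis
requires a smooth $D$ and a regularity of the solution which in general fails at
a free boundary. It leaves open whether linear cost per step can be guaranteed
for \eqref{eq:pde}, by their method or by any other.

Several approaches come close. The linear schemes of \citet{BBR} and \citet{MNV}
avoid the nonlinear system, but their error bounds for general laws are of lower
order. Stabilised linearizations converge without restrictions from the mesh;
the contraction estimates of \citet{JMP}, however, need a nondegeneracy
condition. Monotone multigrid \citep{Kornhuber} and truncated nonsmooth Newton
multigrid \citep{GS} converge globally and are fast in practice, but those works
give no global rate that is uniform in the mesh and in the nonlinearity.
Complexity bounds with polylogarithmic overhead were obtained by \citet{Loisel}
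for a multigrid barrier method, and by \citet{CPW}, whose randomized algorithm
solves obstacle problems on graphs of bounded degree to accuracy $\epsilon$ in
$O(N\log^8N\log(1/\epsilon))$ operations. We know of no earlier bound of order
$N$ per time step for general $D$.

In this paper we prove such a bound for the standard finite difference scheme in
Kirchhoff form, on uniform dyadic periodic grids. We count as one operation the
solution of a scalar equation $\Phi(z)+\lambda z=y$. For each
$\theta\in(0,1/2]$ we construct a method that uses at most
$C(d)\log^2(1/\theta)\,N$ operations per step, and whose distance in $H^{-1}$
from the exactly solved implicit scheme after $n$ steps is at most
\[
C_0\,\theta\,\bigl(\DT+h+\sqrt{nh^3}\,\bigr).
\]
Here $C_0$ depends only on $d$, on the maximum norm and total variation of the
datum $u_0$, and on the Lipschitz constant of $\Phi(u_0)$
(Theorem~\ref{th:main}). The discretization error satisfies the same bound
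without the factor $\theta$. For $\DT$ proportional to $h$ we therefore obtain
first order convergence on bounded time intervals, at a cost per step which is a
fixed multiple of that of an explicit step (Theorem~\ref{th:pde}). Homogeneous
Dirichlet conditions on a cube, with nonnegative data, are covered by
reflection.

Some ingredients are borrowed. The elimination of unknowns through Moreau
envelopes, and the rounding of the resulting scalar functions on a geometric
sequence of knots, are due to \citet{CPW}. We repeat the coarse correction only
on selected levels, as in \citet{Vassilevski}. The use of a fixed number of
iterations per time step goes back, for nondegenerate problems, to \citet{DDE},
and our conservative update is the extragradient correction of \citet{SS}.

The obstacle to linear cost is that a general $\Phi$ has structure at every
amplitude, so that geometric rounding needs a number of knots per node that grows
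with $N$. We show that few amplitudes matter. Above the local oscillation of the
iterate, the coarse nonlinearity can be replaced by a shifted and regularized
copy of the original one, much as in the full approximation scheme of
\citet{Brandt}. Far below that oscillation it can be replaced by linear pieces,
and the resulting errors can be summed over the time steps
(Proposition~\ref{prop:fine} and Theorem~\ref{th:main}).

Section~\ref{sec:scheme} introduces the scheme and its energy.
Section~\ref{sec:mg} describes and analyses the multigrid cycle for one implicit
step. Section~\ref{sec:global} treats the whole evolution, and
Section~\ref{sec:concl} discusses the limits of the result.

\section{The numerical scheme}\label{sec:scheme}

Throughout the paper, $C$ and $C_1,C_2,C_3$ denote constants that depend only on
the dimension $d\ge1$. An \emph{operation} is an exact arithmetic operation, a
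comparison, an evaluation of $\Phi$, or the solution of $\Phi(z)+\lambda z=y$ for
given $y\in\R$ and $\lambda>0$. The last one is the equation solved at each node
by the nonlinear Jacobi method.

\subsection{Finite difference discretization}

We consider \eqref{eq:pde} on $(\R/\Z)^d$ and take $h=2^{-L}$, $L\ge1$. The grids
are indexed by $G_\ell=(\Z/2^{L-\ell}\Z)^d$, $0\le\ell\le L$, so that $G_0$ is the
finest and $G_L$ has one node. On each grid $\mean{v}$ is the arithmetic mean of
$v$, $(v,w)=\mean{vw}$ and $\|v\|^2=(v,v)$. We put
\[
(\nabla_iv)_x=v_{x+\mathbf e_i}-v_x,\qquad A_i=\nabla_i^{\mathsf T}\nabla_i,
\qquad A=\sum_{i=1}^dA_i,
\]
so that $0\le A\le4dI$. We write $|v|_1^2=(Av,v)$ and, if $\mean v=0$,
$|v|_{-1}^2=(A^{-1}v,v)$. On $G_0$ the physically scaled quantities are
\[
\|v\|_{1,h}=h^{-1}|v|_1,\qquad \|v\|_{-1,h}=h|v|_{-1},\qquad
\TV(v)=h^{-1}\sum_i\mean{|\nabla_iv|}.
\]
The backward Euler scheme is
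\begin{equation}\label{eq:scheme}
u^n+A\phi(u^n)=u^{n-1},\qquad \phi=\frac{\DT}{h^2}\,\Phi .
\end{equation}
It assigns to each edge the integral mean of $D$ between the two nodal values.
For affine $D$ this is the arithmetic mean used by \citet{DSS}; otherwise the two
schemes differ.

The scheme satisfies the maximum principle. It is also an $\ell^1$ contraction,
as one sees by testing the difference of two equations with the sign of the
difference of the solutions. By translation invariance $\TV(u^n)\le\TV(u^0)$, and
hence
\begin{equation}\label{eq:bv}
|u^n|_1^2\le2h\,\|u^0\|_\infty\TV(u^0).
\end{equation}

\begin{remark}
For homogeneous Dirichlet conditions on $(0,1/2)^d$ and nonnegative data, extend
$D$ evenly from $[0,\infty)$ and the data oddly in each variable. The periodic
solution of \eqref{eq:scheme} is then odd, by uniqueness, and restricts to the
Dirichlet solution. Thus the results below apply to this problem too.
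\end{remark}

\subsection{The nonlinear system and its energy}

Let $\Xi(z)=\int_0^z\phi$, let $\Theta(w)=\sup_z(zw-\Xi(z))$ be its convex
conjugate, and set
\[
B(z,w)=\Xi(z)+\Theta(w)-zw\ge0 .
\]
Equality holds exactly when $w=\phi(z)$. The function $\Theta$ is superlinear and
may take the value $+\infty$. For a given $f$, the energy
\[
E(W)=\tfrac12|W|_1^2+\mean{\Theta(W)-fW}
\]
therefore has a minimizer $w_*$. With $u_*=f-Aw_*$, the optimality condition reads
\begin{equation}\label{eq:step}
u_*+A\phi(u_*)=f,\qquad w_*=\phi(u_*).
\end{equation}
Two minimizers differ by a constant, so $u_*$ and then $w_*$ are unique. We
measure the error of an approximation $W$ by the gap
\begin{equation}\label{eq:gap}
\cG(W)=E(W)-E(w_*)=\tfrac12|W-w_*|_1^2+\mean{B(u_*,W)} .
\end{equation}
The accuracy of our solver will be expressed in terms of
\begin{equation}\label{eq:R}
\cR=\|f\|^2-\|u_*\|^2+|u_*|_1^2=2(Au_*,w_*)+\|Aw_*\|^2+|u_*|_1^2 .
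\end{equation}
The three terms on the right are nonnegative, since $\phi$ is nondecreasing. The
next lemma shows that gaps, rather than their square roots, add up in time.

\begin{lemma}\label{lem:stab}
Let $u+A\phi(u)=f$ and $U+AW=\tilde f$, with $\langle\tilde f\rangle=\mean f$.
For every $z$ with this same mean,
\[
|U-u|_{-1}^2+2\mean{B(u,W)}\le|\tilde f-f|_{-1}^2+|U-z|_{-1}^2+2\mean{B(z,W)} .
\]
\end{lemma}
\begin{proof}
We may assume that $\Theta(W)$ is finite. With $w=\phi(u)$ we have
\[
|\tilde f-f|_{-1}^2=|U-u|_{-1}^2+2(z-u,W-w)+2(U-z,W-w)+|W-w|_1^2 .
\]
The sum of the last two terms is at least $-|U-z|_{-1}^2$. Moreover
$(z-u)(W-w)=B(u,W)+B(z,w)-B(z,W)$, and $B(z,w)\ge0$.
\end{proof}

\section{A multigrid algorithm for the nonlinear systems}\label{sec:mg}

In this section $f$ is arbitrary and we solve \eqref{eq:step}. We fix
\[
q=\tfrac43,\qquad\sigma_\ell=4^{-\ell},\qquad\mu_\ell=16d\,\sigma_\ell,\qquad
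\lambda_0=0,\qquad\lambda_{\ell+1}=\lambda_\ell+1/\mu_\ell ,
\]
and put $\phi_\ell(z)=\phi(z)+\lambda_\ell z$. For $\ell\ge1$ the inverse
$\beta_\ell=\phi_\ell^{-1}$ is an increasing bijection of $\R$ with Lipschitz
constant at most $16d$. It is evaluated in $O(1)$ operations.

\subsection{The coarse problems and the cycle}

\begin{definition}\label{def:problem}
A \emph{problem on level} $\ell\ge1$ is a functional of the form
\begin{equation}\label{eq:J}
J(v)=\frac{\sigma_\ell}2|v|_1^2+\mean{F_x(v_x)},\qquad
F_x(t)=\int_0^t(g_x(y)-b_x)\,dy,\qquad x\in G_\ell .
\end{equation}
Each \emph{law} $g_x:\R\to\R$ is nondecreasing and $16d$-Lipschitz, and comes with
a \emph{centre} $c_x$ and a \emph{radius} $\rho_x\ge0$ such that
\begin{equation}\label{eq:encl}
|\phi_\ell(g_x(t))-c_x-t|\le\rho_x\qquad\text{for all }t\in\R .
\end{equation}
A \emph{problem on level} $0$ is $J(v)=E(W+v)-E(W)$, where $E(W)<\infty$.
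\end{definition}

For $\ell\ge1$, condition \eqref{eq:encl} says that
$\beta_\ell(c_x+t-\rho_x)\le g_x(t)\le\beta_\ell(c_x+t+\rho_x)$. A problem on
level $0$ also has the form \eqref{eq:J}, with
\[
b=f-AW,\qquad F_x(t)=\Theta(W_x+t)-\Theta(W_x)-b_xt .
\]
Its laws $g_x=\partial\Theta(W_x+\cdot)$ may be multivalued, and all their values
satisfy \eqref{eq:encl} with $c=W$ and $\rho=0$.

On every level the $F_x$ are convex and superlinear, and $F_x(0)=0$. We write
$m(J)=-\min J\ge0$; on level $0$ this is $\cG(W)$. To \emph{recentre} $J$ at $v$
is to replace it by $J(v+\cdot)-J(v)$. The result is a problem on the same level,
with data $g_x(v_x+\cdot)$, $b-\sigma_\ell Av$, $c+v$ and $\rho$.

Let $P$ be multilinear interpolation from $G_{\ell+1}$ to $G_\ell$, and let
$R=2^{-d}P^{\mathsf T}$ be full weighting:
\[
(Rv)_X=\sum_{z\in\{-1,0,1\}^d}2^{-d-|z_1|-\dots-|z_d|}\,v_{2X+z}.
\]
Both matrices are nonnegative and have unit row sums. Given an integer $p\ge1$,
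we set $p_\ell=p+\ell^3$. A \emph{sweep} for a problem $J$ on level $\ell<L$
consists of five steps.

\paragraph{1. Elimination.}
Let $y_x(t)$ minimize $F_x(y)+\frac{\mu_\ell}2(y-t)^2$, and let $\hat F_x(t)$ be
the minimum value. This Moreau envelope has derivative $\hat g_x-b_x$, where
\[
\hat g_x(t)=b_x+\mu_\ell(t-y_x(t))
\]
is nondecreasing and $\mu_\ell$-Lipschitz, and is a value of $g_x$ at $y_x(t)$.
Substitution in \eqref{eq:encl} gives
\begin{equation}\label{eq:hatc}
|\phi_{\ell+1}(\hat g_x(t))-\hat c_x-t|\le\rho_x,\qquad\hat c=c+b/\mu_\ell .
\end{equation}

\paragraph{2. Averaging.}
For $X\in G_{\ell+1}$ put
\[
\bar g_X=\sum_xR_{Xx}\hat g_x,\qquad\tilde b=Rb,\qquad\tilde c_X=\hat c_{2X},
\qquad r_X=\max_{x:\,R_{Xx}>0}\bigl(\rho_x+|\hat c_x-\tilde c_X|\bigr).
\]
By \eqref{eq:hatc},
\begin{equation}\label{eq:barg}
\beta_{\ell+1}(\tilde c_X+t-r_X)\le\bar g_X(t)\le\beta_{\ell+1}(\tilde c_X+t+r_X).
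\end{equation}
The functions $\hat g_x$ and $\bar g_X$ are never stored. They are only evaluated
at the knots of the next step.

\paragraph{3. Compression.}
On $[-8r_X,8r_X]$ let $\tilde g_X$ be the piecewise linear interpolant of
$\bar g_X$ at the knots $0$ and $\pm8r_Xq^{-j}$, $0\le j\le p_{\ell+1}$. Outside
this interval put
\[
\tilde g_X(t)=\begin{cases}
\max\{\bar g_X(8r_X),\ \beta_{\ell+1}(\tilde c_X+t-r_X)\},&t\ge8r_X,\\
\min\{\bar g_X(-8r_X),\ \beta_{\ell+1}(\tilde c_X+t+r_X)\},&t\le-8r_X.
\end{cases}
\]
If $r_X=0$ this gives $\tilde g_X=\bar g_X$. The \emph{coarse problem} $\tilde J$
has the data $\tilde g$, $\tilde b$, $\tilde c$ and $\tilde\rho=9r$.
Lemma~\ref{lem:compress} shows that it is a problem on level $\ell+1$.

\paragraph{4. Coarse solution.}
Compute $w=\mathrm{MG}_{\ell+1}(\tilde J)$, as defined below.

\paragraph{5. Prolongation.}
Return $v=\Pi(w/q)$, where $\Pi(w)_x=\sum_XP_{xX}\,y_x(w_X)$.

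\medskip
Put $\kappa=64d^22^d$. Since $q^2<2$, we can fix an integer $s=s(d)\ge1$ such that
\begin{equation}\label{eq:gamma}
\gamma:=\lceil4\kappa q^{2s}\rceil\le2^{ds-1}.
\end{equation}
The procedure $\mathrm{MG}_\ell(J)$ is the following.
\begin{itemize}
\item If $\ell=L$, return a minimizer of the scalar function $J$.
\item If $\ell<L$ is not a multiple of $s$, return the result of one sweep.
\item If $\ell<L$ is a multiple of $s$, repeat $\gamma$ times: perform a sweep,
with result $v$, and recentre the current problem at $v/2$. Return the sum of the
$\gamma$ vectors $v/2$.
\end{itemize}
One \emph{cycle} maps $W$ to $W^+=W+\mathrm{MG}_0\bigl(E(W+\cdot)-E(W)\bigr)$.

\begin{lemma}\label{lem:cost}
One cycle costs at most $CpN$ operations.
\end{lemma}
\begin{proof}
On level $0$ we have $\hat g_x(t)=\beta_1(\hat c_x+t)$. On the other levels
$y_x(t)$ is the root of $y+(g_x(y)-b_x)/\mu_\ell=t$, whose left side is increasing
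in $y$. Once the piece of $g_x$ containing the root is known, the root costs
$O(1)$ operations. Indeed an inner piece is linear, and an outer piece is the
maximum or minimum of a constant and a translate of $\beta_\ell$. The pieces that
correspond to a sorted list of values $t$ are found by merging two sorted lists.
The equation $g_x(y)=b_x$ on level $L$ is solved in the same way.

Thus a sweep on level $\ell$ costs $Cp_{\ell+1}2^{-d\ell}N$ operations, apart from
the sweeps that it calls. There are at most $\gamma^{1+\ell/s}$ sweeps on that
level. By \eqref{eq:gamma} the total is at most
$CN\sum_{\ell\ge0}2^{-\ell/s}(p+(\ell+1)^3)\le CpN$.
\end{proof}

\subsection{Two-grid analysis}

Let $\bar F_X$ and $\tilde F_X$ be the primitives of $\bar g_X-\tilde b_X$ and
$\tilde g_X-\tilde b_X$ that vanish at $0$. With $t_X=8r_Xq^{-p_{\ell+1}}$, we
define the \emph{defect} $\varepsilon$ of a compression by
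\[
\varepsilon=\mean{\varepsilon_X},\qquad
\varepsilon_X=t_X\bigl(\bar g_X(t_X)-\bar g_X(-t_X)\bigr).
\]

\begin{lemma}\label{lem:compress}
The functional $\tilde J$ is a problem on level $\ell+1$, and for all $t\in\R$
\begin{equation}\label{eq:compress}
q\bar F_X(t/q)-\varepsilon_X\le\tilde F_X(t)\le q^{-1}\bar F_X(qt)+\varepsilon_X .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $X$. By \eqref{eq:barg}, $\tilde g$ is continuous at $\pm8r$.
Hence it is nondecreasing and $16d$-Lipschitz. For $t\ge8r$, \eqref{eq:barg} gives
\begin{equation}\label{eq:outer}
\bar g(t/q)\le\bar g(t-2r)\le\tilde g(t)\le\bar g(t),
\end{equation}
and symmetric inequalities hold for $t\le-8r$. No inner piece is longer than $8r$.
Therefore $\bar g(t-8r)\le\tilde g(t)\le\bar g(t+8r)$ for all $t$, which yields
\eqref{eq:encl} with radius $9r$.

Consecutive positive knots have ratio $q$. Together with \eqref{eq:outer}, this
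shows that $\bar g(t/q)\le\tilde g(t)\le\bar g(qt)$ for $t\ge t_X$. On $(0,t_X)$
these two inequalities fail by at most $\bar g(t_X)-\bar g(0)$. Integration gives
\eqref{eq:compress} for $t\ge0$. The case $t\le0$ is symmetric.
\end{proof}

For $\tau>0$ let $J_\tau$ be the functional \eqref{eq:J} with $\sigma_\ell$
replaced by $\tau\sigma_\ell$, and put $m_\kappa(J)=-\min J_\kappa$. Convexity
gives $J_\kappa(v/\kappa)\le J(v)/\kappa$, so that
\begin{equation}\label{eq:mk}
m(J)/\kappa\le m_\kappa(J)\le m(J).
\end{equation}
Working with $m_\kappa$ allows us to lose the factor $\kappa$ only once every $s$
levels.

\begin{proposition}\label{prop:twogrid}
In every sweep $m(\tilde J)\le q\,m(J)+\varepsilon$. If the coarse solution
satisfies $\tilde J(w)\le-\alpha m_\kappa(\tilde J)+\zeta$ with $0\le\alpha\le1$
and $\zeta\ge0$, then the result $v$ of the sweep satisfies
\[
J(v)\le-q^{-2}\alpha\,m_\kappa(J)+\zeta+2\varepsilon .
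\]
\end{proposition}
\begin{proof}
We use three elementary estimates:
\begin{equation}\label{eq:transfer}
|Pw|_1^2\le\tfrac14|w|_1^2,\qquad|Rv|_1^2\le4|v|_1^2,\qquad
\Bigl\langle\sum_xR_{Xx}(v_x-(Rv)_X)^2\Bigr\rangle\le d2^d|v|_1^2 .
\end{equation}
The first two follow from Jensen's inequality, because $2\nabla_iPw$ and
$\nabla_iRv$ are mean preserving averages of $\nabla_iw$ and of
$v_{\cdot+2\mathbf e_i}-v$, respectively. In the third, replacing $(Rv)_X$ by
$v_{2X}$ can only increase the left side, and
$\|v_{\cdot+z}-v\|^2\le d|v|_1^2$ for $z\in\{-1,0,1\}^d$.

Put $\bar J_\tau(w)=\frac12\tau\sigma_{\ell+1}|w|_1^2+\mean{\bar F_X(w_X)}$ and
$\varpi=-\langle\hat F_x(0)\rangle\ge0$. For any coarse vector $w$,
\[
|\Pi(w)|_1^2\le q|Pw|_1^2+4|\Pi(w)-Pw|_1^2
\le\tfrac q4|w|_1^2+16d\,\|\Pi(w)-Pw\|^2 .
\]
Jensen's inequality with the weights $P_{xX}$, applied to $F_x$ and to the square,
now gives
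\begin{equation}\label{eq:up}
J(\Pi(w))\le\frac{q\sigma_{\ell+1}}2|w|_1^2
+\Bigl\langle\sum_XP_{xX}\hat F_x(w_X)\Bigr\rangle=\bar J_q(w)-\varpi .
\end{equation}
In the other direction, let $v$ be any fine vector. We have
$\hat F_x(t)\le F_x(v_x)+\frac{\mu_\ell}2(v_x-t)^2$. Since
$\kappa/q+16d^22^d=\kappa$, \eqref{eq:transfer} yields
\begin{equation}\label{eq:down}
\bar J_{\kappa/q}(Rv)-\varpi\le J_\kappa(v).
\end{equation}
By Lemma~\ref{lem:compress}, for every $w$,
\[
q\bar J_q(w/q)\le\tilde J(w)+\varepsilon,\qquad
\tilde J_\kappa(w/q)\le q^{-1}\bar J_{\kappa/q}(w)+\varepsilon .
\]
Combining these with \eqref{eq:up} and \eqref{eq:down}, we find
\[
J(\Pi(w/q))\le-\varpi+q^{-1}(\tilde J(w)+\varepsilon),\qquad
-m_\kappa(\tilde J)\le q^{-1}(\varpi-m_\kappa(J))+\varepsilon .
\]
The first inequality, at a minimizer of $\tilde J$, proves the first claim. The two
together prove the second, because the total coefficient of $\varpi$ is
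$q^{-2}\alpha-1<0$.
\end{proof}

\subsection{Analysis of the compression defects}

We now show that the defects on all levels are controlled by $\cG(W)+\cR$. For
$\ell\ge1$, $c\in\R$ and $r\ge0$ let
\[
Q_\ell(c,r)=r\bigl(\beta_\ell(c+r)-\beta_\ell(c-r)\bigr).
\]
This is half the area of the rectangle spanned by the graph of $\beta_\ell$ over
$[c-r,c+r]$. It has the following properties:
\begin{align}
Q_\ell(c,r)&\le Q_\ell(c',r')\qquad\text{if }r'\ge r+|c-c'|,\label{eq:Q1}\\
Q_\ell(c,r+a)&\le Q_\ell(c,2r)+128d\,a^2\qquad\text{if }a\ge0,\label{eq:Q2}\\
Q_{\ell+1}(\phi_{\ell+1}(z),r)&\le Q_\ell(\phi_\ell(z),r).\label{eq:Q3}
\end{align}
The first follows from monotonicity. The second follows from
$r+a\le\max\{2r,2a\}$ and the Lipschitz bound on $\beta_\ell$. For the third,
$Q_\ell(\phi_\ell(z),r)$ is $r$ times the length of the interval
$\{y:|\phi_\ell(y)-\phi_\ell(z)|\le r\}$, which shrinks as $\lambda_\ell$ grows.

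\begin{definition}
For vectors $c$ and $\rho\ge0$ on any one of the grids, put
\[
\omega_x=\rho_x+\max_i|(\nabla_ic)_x|,\qquad
\cS_\ell(c,\rho)=\sup_{K\ge1}K^{-4}\mean{Q_\ell(c_x,K\omega_x)} .
\]
The \emph{roughness} $\cS(J)$ of a problem on level $\ell\ge1$ is
$\cS_\ell(c,\rho)$, evaluated at its centres and radii.
\end{definition}

By \eqref{eq:barg} we have
$\varepsilon_X\le q^{-p_{\ell+1}}Q_{\ell+1}(\tilde c_X,9r_X)$. Hence the defect of
a sweep on level $\ell$ satisfies
\begin{equation}\label{eq:defect}
\varepsilon\le q^{-p_{\ell+1}}\,\cS(\tilde J).
\end{equation}

The next proposition is the key estimate. Its idea is that where $c$ is nearly
affine, the values $c\pm j\nabla_ic$ are nearly attained $j$ nodes away. The
corresponding part of the graph of $\beta_1$ is then seen by the dissipation
$(Au_*,w_*)$. The deviation from an affine function is paid for by the other terms
of $\cG(W)+\cR$.

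\begin{proposition}\label{prop:fine}
In a sweep on level $0$ at the iterate $W$, we have
$\cS_1(\hat c,0)\le C(\cG(W)+\cR)$.
\end{proposition}
\begin{proof}
Write $c=\hat c$, $\lambda=\lambda_1=1/(16d)$, $e=W-w_*$ and $Z=\cG(W)+\cR$. Then
\[
c=W+\lambda u_*-\lambda Ae=w_*+\lambda u_*+(I-\lambda A)e .
\]
By \eqref{eq:gap} and \eqref{eq:R} we have $|c-w_*|_1^2\le CZ$, and therefore
\begin{equation}\label{eq:creg}
\|Ac\|^2\le CZ,\qquad\|Au_*\|^2\le CZ,\qquad(Au_*,c)\le CZ .
\end{equation}
Let $\Theta_1(y)=\min_t\{\Theta(t)+(y-t)^2/(2\lambda)\}$, whose derivative is
$\beta_1$, and put
\[
H(z,y)=\Xi(z)+\frac\lambda2z^2+\Theta_1(y)-zy
=\min_t\Bigl\{B(z,t)+\frac{(y-t-\lambda z)^2}{2\lambda}\Bigr\}\ge0 .
\]
The choice $t=W_x$ gives
\begin{equation}\label{eq:Hmean}
\mean{H(u_*,c)}\le\mean{B(u_*,W)}+\tfrac\lambda2\|Ae\|^2\le\cG(W).
\end{equation}
As a function of $y$, $H$ is nonnegative with a $\lambda^{-1}$-Lipschitz
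derivative. Thus $(\partial_yH)^2\le2H/\lambda$, and
\begin{equation}\label{eq:Hshift}
H(z,y+a)\le2H(z,y)+a^2/\lambda .
\end{equation}

Fix $K\ge1$ and a direction $i$. Let $j=\lceil2K\rceil$ and let $T=I+\nabla_i$ be
the shift. Since
$\Theta_1(y+r)+\Theta_1(y-r)-2\Theta_1(y)=\int_0^r(\beta_1(y+t)-\beta_1(y-t))\,dt$,
we have at every node
\begin{align*}
Q_1(c,K|\nabla_ic|)&\le\Theta_1(c+j\nabla_ic)+\Theta_1(c-j\nabla_ic)-2\Theta_1(c)\\
&\le H(u_*,c+j\nabla_ic)+H(u_*,c-j\nabla_ic).
\end{align*}
The discrete Taylor formula gives
$\|c\pm j\nabla_ic-T^{\pm j}c\|\le j^2\|A_ic\|\le j^2\|Ac\|$. We use
\eqref{eq:Hshift} and \eqref{eq:creg}, and then the invariance of
$\mean{\Theta_1(c)}$ under shifts, to obtain
\begin{align*}
\mean{Q_1(c,K|\nabla_ic|)}
&\le2\mean{H(u_*,T^jc)+H(u_*,T^{-j}c)}+Cj^4Z\\
&=4\mean{H(u_*,c)}+2\bigl(u_*,(2I-T^j-T^{-j})c\bigr)+Cj^4Z .
\end{align*}
The symbols of $A_i$ and of $2I-T^j-T^{-j}$ are $\psi(\xi_i)$ and $\psi(j\xi_i)$,
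where $\psi(t)=2-2\cos t$. Fej\'er's identity and the bound
$\psi(kt)\le k^2\psi(t)$ give
\[
0\le j^2\psi(t)-\psi(jt)=\tfrac12\psi(t)\sum_{|k|<j}(j-|k|)\psi(kt)
\le j^4\psi(t)^2 .
\]
Consequently
\[
\bigl(u_*,(2I-T^j-T^{-j})c\bigr)\le j^2(A_iu_*,c)+j^4\|Au_*\|\,\|Ac\| .
\]
We sum over $i$ and apply \eqref{eq:creg} and \eqref{eq:Hmean}. This gives
$\mean{Q_1(c,K\max_i|\nabla_ic|)}\le CK^4Z$.
\end{proof}

It remains to follow the roughness through the two operations that create new
problems. Crude factors depending on $\ell$ are harmless here, since the number of
knots grows like $\ell^3$.

\begin{lemma}\label{lem:coarsen}
In a sweep on level $0$, $\cS(\tilde J)\le C(m(J)+\cR)$. In a sweep on level
$\ell\ge1$, $\cS(\tilde J)\le C4^{4\ell}(\cS(J)+m(J))$.
\end{lemma}
\begin{proof}
For a vector $a\ge0$ let $a^\sharp_x$ be its maximum over the cube
$x+\{-2,\dots,2\}^d$. If $\omega_x^\sharp=\omega_y$ with $y$ in this cube, then a
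path inside the cube shows that $|c_x-c_y|\le2d\,\omega_y$. By \eqref{eq:Q1},
$Q_k(c_x,K\omega^\sharp_x)\le Q_k(c_y,(K+2d)\omega_y)$. Each $y$ serves at most
$5^d$ nodes $x$. Hence, for every pair $(c,\rho)$ and every index $k\ge1$,
\begin{equation}\label{eq:sharp}
\mean{Q_k(c,K\omega^\sharp)}\le CK^4\cS_k(c,\rho),\qquad K\ge1 .
\end{equation}

Let $\hat\omega$ and $\tilde\omega$ correspond to $(\hat c,\rho)$ and to
$(\tilde c,\tilde\rho)$. By construction $\tilde c_X=\hat c_{2X}$ and
$\tilde\omega_X\le C\hat\omega^\sharp_{2X}$. So \eqref{eq:sharp} gives
\begin{equation}\label{eq:subsample}
\cS(\tilde J)\le C\,\cS_{\ell+1}(\hat c,\rho).
\end{equation}
For $\ell=0$ we conclude by Proposition~\ref{prop:fine}.

Let $\ell\ge1$, and put $z=\beta_\ell(c)$ and $a_x=|b_x-g_x(0)|$. The Lipschitz
bound on the laws gives $J(v)\le(g(0)-b,v)+10d\|v\|^2$ for all $v$, whence
$\|a\|^2\le40d\,m(J)$. Moreover
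\[
|b-z|\le a+16d\rho,\qquad|\nabla_iz|\le16d|\nabla_ic|,\qquad
\hat c=\phi_{\ell+1}(z)+\frac{b-z}{\mu_\ell},
\]
and $\phi_{\ell+1}(z)=c+z/\mu_\ell$. It follows that
\[
\hat\omega+|\hat c-\phi_{\ell+1}(z)|\le C4^\ell(\omega^\sharp+a^\sharp).
\]
We apply \eqref{eq:Q1}, \eqref{eq:Q3} and \eqref{eq:Q2}, in this order:
\[
Q_{\ell+1}(\hat c,K\hat\omega)\le Q_\ell(c,CK4^\ell\omega^\sharp)
+CK^24^{2\ell}(a^\sharp)^2 .
\]
Taking means, we conclude by \eqref{eq:sharp}, \eqref{eq:subsample} and
$\|a^\sharp\|^2\le5^d\|a\|^2$.
\end{proof}

\begin{lemma}\label{lem:recentre}
Let $J$ be a problem on level $\ell\ge1$, and let $J(v)\le\zeta$ with
$\zeta\ge0$. The problem $J^+$ obtained by recentring at $v/2$ satisfies
\[
m(J^+)\le m(J)+\zeta,\qquad\cS(J^+)\le C4^\ell\bigl(\cS(J)+m(J)+\zeta\bigr).
\]
\end{lemma}
\begin{proof}
The first claim follows from $m(J^+)=m(J)+J(v/2)$ and convexity. For the second,
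put
\[
\Gamma_x=F_x(v_x)-2F_x(v_x/2)
=\int_0^{|v_x|/2}\bigl(g_x(v_x/2+t)-g_x(v_x/2-t)\bigr)\,dt\ge0 .
\]
Then
\begin{equation}\label{eq:jensen}
\tfrac14\sigma_\ell|v|_1^2+\mean\Gamma=J(v)-2J(v/2)\le\zeta+2m(J).
\end{equation}
We claim that, for $r\ge\rho_x$,
\begin{equation}\label{eq:mid}
Q_\ell(c_x+v_x/2,r)\le Q_\ell(c_x,4r)+\Gamma_x .
\end{equation}
If $|v_x|\le6r$, this follows from \eqref{eq:Q1}. Otherwise we restrict the
integral to $2r\le t\le3r$. By \eqref{eq:encl} the integrand there is at least
$\beta_\ell(c_x+v_x/2+r)-\beta_\ell(c_x+v_x/2-r)$, and \eqref{eq:mid} follows
again.

The new centres are $c+v/2$, and the new $\omega^+$ satisfies
$\omega^+\le\omega+a$ with $a=\frac12\max_i|\nabla_iv|$. By \eqref{eq:Q2} and
\eqref{eq:mid} with $r=2K\omega_x$,
\[
Q_\ell(c+v/2,K\omega^+)\le Q_\ell(c,8K\omega)+\Gamma+128dK^2a^2 .
\]
We take means and use \eqref{eq:jensen}.
\end{proof}

\begin{remark}
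This lemma is the reason for the half steps in the cycle. A full step could stop
just before a steep part of a law, which the energy would not detect. A steep part
near the midpoint of a long step has been crossed by that step, and is detected by
$\Gamma_x$.
\end{remark}

\subsection{Convergence of the cycle}

\begin{theorem}\label{th:cycle}
There is an integer $p_0=p_0(d)\ge1$ with the following property. Let
$D\in L^1_{\rm loc}(\R)$ be nonnegative, $h=2^{-L}$, $\DT>0$ and $p\ge p_0$. For
every $f$ and every $W$ of finite energy on $G_0$, one cycle costs at most $CpN$
operations and gives
\begin{equation}\label{eq:contract}
\cG(W^+)\le\tfrac12\,\cG(W)+(3/4)^{p-p_0}\,\cR .
\end{equation}
In particular, $k\ge1$ cycles with $p=p_0+3k+3$ cost at most $Ck^2N$ operations and
produce a vector $W^{(k)}$ with
\begin{equation}\label{eq:kcycles}
\cG(W^{(k)})\le2^{-k}\bigl(\cG(W)+\cR\bigr).
\end{equation}
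\end{theorem}
\begin{proof}
The cost is given by Lemma~\ref{lem:cost}. Put $Z=\cG(W)+\cR$. For a number
$\eta\in(0,1/8]$ to be chosen, define
\[
\bar\varepsilon_\ell=\tfrac12\eta(2\gamma)^{-\ell}Z,\qquad\zeta_L=0,\qquad
\zeta_\ell=\gamma(\zeta_{\ell+1}+2\bar\varepsilon_{\ell+1}).
\]
Then $\zeta_\ell\le\eta Z$ for all $\ell$. Call a compression that creates a
problem on level $\ell$ \emph{good} if its defect is at most
$\bar\varepsilon_\ell$.

\emph{Step 1: calls in which all compressions are good.} Call a level
\emph{marked} if it equals $L$ or is a multiple of $s$. We show by downward
induction that, on a marked level, such a call of $\mathrm{MG}_\ell(J)$ returns
$v$ with
\begin{equation}\label{eq:marked}
J(v)\le-(1-\mathrm e^{-1})\,m(J)+\zeta_\ell\le-\tfrac12m_\kappa(J)+\zeta_\ell .
\end{equation}
This is clear for $\ell=L$. Let $\ell<L$, and let $\ell+j$, $1\le j\le s$, be the
next marked level. Applying Proposition~\ref{prop:twogrid} $j$ times, we see that
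a sweep on level $\ell$ containing only good compressions returns $v$ with
\begin{equation}\label{eq:sweep}
J(v)\le-\tfrac12q^{-2j}m_\kappa(J)+\zeta_\ell/\gamma .
\end{equation}
By convexity, \eqref{eq:mk} and \eqref{eq:gamma}, recentring at $v/2$ gives
\begin{equation}\label{eq:half}
m(J^+)\le(1-1/\gamma)\,m(J)+\zeta_\ell/\gamma .
\end{equation}
If $\ell$ is marked, the $\gamma$ repetitions thus leave a gap of at most
$\mathrm e^{-1}m(J)+\zeta_\ell$, which is \eqref{eq:marked}.

\emph{Step 2: all compressions are good.} We use induction on the order in which
they are executed. Consider one that creates a problem on level $\ell$. Every sweep
completed before it contains only good compressions. By \eqref{eq:sweep}, each of
these sweeps returned a vector $v$ with $J(v)\le Z$. By \eqref{eq:half}, the
current problem on level $0$ has $m\le Z$.

The new problem descends from this problem on level $0$ through $\ell$
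coarsenings, with at most $\gamma$ recentrings on each intermediate level. Each
recentring uses the result of a completed sweep. We follow the quantity
$M=m+\cS+Z$ along this chain. At every coarsening,
Proposition~\ref{prop:twogrid} and \eqref{eq:defect} give
$m(\tilde J)\le q\,m(J)+\cS(\tilde J)$, whether or not the compression is good. By
Lemma~\ref{lem:coarsen}, $M\le CZ$ when level $1$ is reached. By
Lemmas~\ref{lem:coarsen} and~\ref{lem:recentre}, each later operation on level $j$
multiplies $M$ by at most $C4^{4j}$.

The new problem therefore has roughness at most $2^{C_1\ell^2}Z$, where $C_1$ does
not depend on $\eta$ or $p$. By \eqref{eq:defect} the defect is at most
$q^{-p-\ell^3}2^{C_1\ell^2}Z$. The compression is good if we take
\[
\eta=C_2q^{-p},\qquad
C_2=\sup_{\ell\ge1}2(2\gamma)^\ell2^{C_1\ell^2}q^{-\ell^3}<\infty .
\]
We choose $p_0$ so that $C_2q^{-p_0}\le1/8$.

\emph{Step 3: conclusion.} On level $0$, \eqref{eq:marked} reads
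$\cG(W^+)\le\mathrm e^{-1}\cG(W)+\eta Z$. Since $\mathrm e^{-1}+1/8<1/2$, this
proves \eqref{eq:contract}. Iterating it and using $(3/4)^3<1/2$, we obtain
\eqref{eq:kcycles}.
\end{proof}

\section{Convergence of the global method}\label{sec:global}

Fix an integer $k\ge1$ and a number $0<\nu\le1/(32d^2)$. We start from $U^0=u^0$
and $W^0=\phi(u^0)$. For $n\ge1$, one time step of the method is as follows.
\begin{enumerate}
\item Set $f^n=(I-\nu A^2)U^{n-1}$.
\item Compute $W^n$ by $k$ cycles for the right-hand side $f^n$, with
$p=p_0+3k+3$ and initial guess $W^{n-1}$.
\item Set $U^n=f^n-AW^n$.
\end{enumerate}
The method conserves mass exactly and has no stopping test. The weak filter in the
first step damps grid oscillations in the algebraic error, which the equation
itself does not damp where $D$ vanishes. In the next theorem $u^n$ is the exact
solution of \eqref{eq:scheme}, without any filter.

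\begin{theorem}\label{th:main}
For every $\theta\in(0,1/2]$ there are $k$ and $\nu$, depending only on $d$ and
$\theta$, with the following property. Let $D\in L^1_{\rm loc}(\R)$ be
nonnegative, $h=2^{-L}$, $\DT>0$, and let $u^0$ be any vector on $G_0$. Then every
time step costs at most $C\log^2(1/\theta)\,N$ operations, and for all $n\ge0$
\[
\|U^n-u^n\|_{-1,h}\le\theta\,\mathcal E_n,
\]
where
\[
\mathcal E_n^2=\DT^2\|\Phi(u^0)\|_{1,h}^2+h^2\|u^0\|^2
+(n+1)h^3\|u^0\|_\infty\TV(u^0).
\]
If $D$ is bounded, then also
\[
\DT\sum_{j=1}^n\Bigl\|\frac{h^2}{\DT}W^j-\Phi(u^j)\Bigr\|^2
\le\|D\|_\infty\,\theta^2\mathcal E_n^2 .
\]
\end{theorem}
\begin{proof}
Let $u_*^j$, $w_*^j$, $\cG_j$ and $\cR_j$ correspond to the right-hand side $f^j$.
Put
\[
e^j=W^j-w_*^j,\qquad a_j=\cG_j(W^{j-1}),\qquad\delta_j=\cG_j(W^j),
\]
and set $u_*^0=u^0$, $e^0=0$, $\delta_0=0$. For $j\ge0$ we have
\begin{equation}\label{eq:ej}
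u_*^j=U^j+Ae^j,\qquad|e^j|_1^2+2\mean{B(u_*^j,W^j)}=2\delta_j .
\end{equation}
We fix $n$ and write
\[
\Sigma=\sum_{j=1}^n\delta_j,\quad Y=\sum_{j=0}^n|U^j|_1^2,\quad
V=\sum_{j=0}^n|u^j|_1^2,\quad Z=|W^0|_1^2+\|u^0\|^2+V .
\]
By \eqref{eq:bv}, $h^2Z\le2\mathcal E_n^2$.

\emph{Step 1: propagation of the error.} Let $X_j=|U^j-u^j|_{-1}^2$.
Lemma~\ref{lem:stab} with $z=u_*^j$, together with \eqref{eq:ej}, gives
\[
X_j+2\mean{B(u^j,W^j)}\le|f^j-u^{j-1}|_{-1}^2+2\delta_j .
\]
Since $16d^2\nu\le1/2$, the filter satisfies
\begin{align*}
|f^{j+1}-u^j|_{-1}^2&=X_j-2\nu(AU^j,U^j-u^j)+\nu^2(A^3U^j,U^j)\\
&\le X_j-\tfrac\nu2|U^j|_1^2+\nu|u^j|_1^2 .
\end{align*}
We add these inequalities, stopping once at $X_n$ and once at
$|f^{n+1}-u^n|_{-1}^2\ge0$. This gives
\begin{equation}\label{eq:err}
X_n+2\sum_{j=1}^n\mean{B(u^j,W^j)}\le2\Sigma+\nu V,\qquad Y\le4\Sigma/\nu+2V .
\end{equation}

\emph{Step 2: the terms $\cR_j$.} We have $\|f^j\|\le\|U^{j-1}\|$. By
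\eqref{eq:ej},
\[
\|U^j\|^2-\|u_*^j\|^2\le-2(AU^j,e^j)\le|U^j|_1^2+2\delta_j,\qquad
|u_*^j|_1^2\le2|U^j|_1^2+C\delta_j .
\]
The first expression in \eqref{eq:R} therefore telescopes:
\begin{equation}\label{eq:sumR}
\sum_{j=1}^n\cR_j\le\|u^0\|^2+C(Y+\Sigma).
\end{equation}

\emph{Step 3: the initial gaps.} We have $u_*^{j-1}-f^j=A\xi^j$ with
$\xi^j=e^{j-1}+\nu AU^{j-1}$. The definitions of the energy and of $B$ give
\begin{align*}
a_j-\delta_j={}&\tfrac12|W^{j-1}|_1^2-\tfrac12|W^j|_1^2
+\mean{B(u_*^{j-1},W^{j-1})-B(u_*^{j-1},W^j)}\\
&+(A\xi^j,W^{j-1}-W^j).
\end{align*}
The mean on the right is at most $\delta_{j-1}$. By \eqref{eq:gap},
$|W^{j-1}-W^j|_1^2\le4(a_j+\delta_j)$, so the last term is at most
$2|\xi^j|_1^2+\frac12(a_j+\delta_j)$. Also
$|\xi^j|_1^2\le4\delta_{j-1}+|U^{j-1}|_1^2$. Summing over $j$, we find
\begin{equation}\label{eq:suma}
\sum_{j=1}^na_j\le|W^0|_1^2+C(Y+\Sigma).
\end{equation}

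\emph{Step 4: absorption.} By \eqref{eq:kcycles},
$\delta_j\le2^{-k}(a_j+\cR_j)$. With \eqref{eq:sumR}, \eqref{eq:suma} and the bound
on $Y$ in \eqref{eq:err}, this gives
\[
\Sigma\le C_32^{-k}(Z+\Sigma/\nu).
\]
Take $\nu=\theta^2/(32d^2)$, and let $k$ be the least positive integer with
$C_32^{-k}\le\nu/2$. Then $k\le C\log(1/\theta)$, which gives the cost, and
$\Sigma\le\nu Z$. By \eqref{eq:err},
\[
h^2X_n+2h^2\sum_{j=1}^n\mean{B(u^j,W^j)}\le3\nu h^2Z\le\theta^2\mathcal E_n^2 .
\]
This proves the first estimate. If $D$ is bounded, $\phi$ has Lipschitz constant
$\Lambda=\DT\|D\|_\infty/h^2$, and $(w-\phi(z))^2\le2\Lambda B(z,w)$. This proves
the second.
\end{proof}

We finally compare the computed solution with that of \eqref{eq:pde}. Estimates of
essentially first order for exactly solved schemes go back to \citet{RW}; we
include a short argument that is uniform in $D$ and suits our setting. We need two
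classical results.
\begin{itemize}
\item If $\Phi$ is onto, \eqref{eq:pde} is the gradient flow in $H^{-1}$ of a
proper, convex, lower semicontinuous functional, with subgradient
$-\Delta\Phi(u)$ \citep{Brezis}.
\item For such a flow in a Hilbert space, if the subdifferential at the datum
contains an element of norm $\Lambda$, the backward Euler error is at most an
absolute constant times $\Lambda\DT$, at all time levels \citep{Rulla,NSV}.
\end{itemize}
For a grid vector $v$ we denote by $\bar v$ its piecewise constant extension to
the cubes of side $h$ centred at the nodes.

\begin{theorem}\label{th:pde}
Let $D\in L^1_{\rm loc}(\R)$ be nonnegative, and let $u$ be the bounded weak
solution of \eqref{eq:pde} on $(\R/\Z)^d$ with datum $u_0\in L^\infty\cap BV$.
Assume that $\Phi(u_0)$ is Lipschitz continuous. Let $u^0$ consist of the cell
averages of $u_0$, and run the method with the parameters for $\theta=1/2$. Then
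each time step costs at most $CN$ operations, and
\[
\|\bar U^n-u(n\DT)\|_{H^{-1}}\le C_0\bigl(\DT+h+\sqrt{nh^3}\,\bigr).
\]
The constant $C_0$ depends only on $d$, $\|u_0\|_\infty$, the total variation of
$u_0$ and the Lipschitz constant of $\Phi(u_0)$. In particular, if $\DT/h$ is
fixed, the error is $O(h)$ on bounded time intervals.
\end{theorem}
\begin{proof}
We have $\|u^0\|_\infty\le\|u_0\|_\infty$, and $\TV(u^0)$ is at most $C$ times the
total variation of $u_0$. By monotonicity, $\Phi(u^0_x)$ lies between the extreme
values of $\Phi(u_0)$ on the cell of $x$. So $\|\Phi(u^0)\|_{1,h}\le C_0$, and
$\mathcal E_n\le C_0(\DT+h+\sqrt{nh^3})$.

Let $v^n-\DT\,\Delta\Phi(v^n)=v^{n-1}$, with $v^0=u_0$. The functions $u$, $v^n$
and $u^n$ are bounded by $\|u_0\|_\infty$. In comparing them we may therefore set
$D=1$ outside $[-\|u_0\|_\infty,\|u_0\|_\infty]$, so that $\Phi$ is onto. The
results quoted above give $\|v^n-u(n\DT)\|_{H^{-1}}\le C_0\DT$.

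To compare $v^n$ with $u^n$, rescale the torus to side $1/h$, with normalized
measure. Then $v^n-\Delta\phi(v^n)=v^{n-1}$, and Lemma~\ref{lem:stab} holds, with
the same proof, for $-\Delta$ in place of $A$. We keep the notation $|\cdot|_{-1}$
for the corresponding norm.

Fix a nonnegative radial Schwartz function $\chi$ of integral one, whose Fourier
transform $\hat\chi$ is supported in the unit ball. Put
$\mathcal Iv=\sum_{y\in\Z^d}v_y\,\chi(\cdot-y)$. By Poisson summation,
$\mathcal I$ maps the grid mode of frequency $\xi\in[-\pi,\pi)^d$ to
$\hat\chi(\xi)$ times the continuous mode. In particular, it is a positive operator
that preserves constants and means. Let $\Psi(\xi)=\sum_i(2-2\cos\xi_i)$ be the
symbol of $A$. Define $\mathcal I_1$ like $\mathcal I$, with the multiplier
$\hat\chi(\xi)|\xi|^2/\Psi(\xi)$, taken equal to $1$ at $\xi=0$. Then
$\mathcal I_1A=-\Delta\mathcal I$, and with $w^j=\phi(u^j)$,
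\[
\mathcal I_1u^j-\Delta\mathcal Iw^j=\mathcal I_1u^{j-1}.
\]

We apply Lemma~\ref{lem:stab} with $U=\mathcal I_1u^j$, $W=\mathcal Iw^j$ and
$z=\mathcal Iu^j$. Since $|\xi|^2/\Psi(\xi)=1+O(|\xi|^2)$, we have
$|U-z|_{-1}^2\le C|u^j|_1^2$. Next, $1-\hat\chi^2=c_\chi\Psi+O(\Psi^2)$ on
$[-\pi,\pi]^d$, for a constant $c_\chi$. Jensen's inequality, the identity
$B(u^j,w^j)=0$ and \eqref{eq:R} thus give
\begin{align*}
\mean{B(\mathcal Iu^j,\mathcal Iw^j)}
&\le(u^j,w^j)-(\mathcal Iu^j,\mathcal Iw^j)\\
&\le C\bigl((Au^j,w^j)+\|Au^j\|\,\|Aw^j\|\bigr)\\
&\le C\bigl(\|u^{j-1}\|^2-\|u^j\|^2+|u^j|_1^2\bigr).
\end{align*}
Summing over $j$ and using \eqref{eq:bv}, we obtain
\[
|\mathcal I_1u^n-v^n|_{-1}^2\le|\mathcal I_1u^0-u_0|_{-1}^2
+Ch^{-2}\mathcal E_n^2 .
\]

For a grid vector $v$, the Fourier coefficient of $\bar v$ at
$\xi\in[-\pi,\pi)^d$ is that of $v$ times $1+O(|\xi|^2)$. The remaining frequencies
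of $\bar v$ have modulus at least $\pi$, and their total $L^2$ norm is at most
$\|v\|$. Hence $|\mathcal I_1v-\bar v|_{-1}\le C\|v\|$, and
$|\bar v|_{-1}\le C|v|_{-1}$ if $\mean v=0$. Poincar\'e's inequality on the cells
gives $|\bar u^0-u_0|_{-1}\le C\|u_0\|_\infty$.

Returning to the unit torus multiplies these norms by $h$. We conclude that
\[
\|\bar u^n-v^n\|_{H^{-1}}\le C(\mathcal E_n+h\|u_0\|_\infty),\qquad
\|\bar U^n-\bar u^n\|_{H^{-1}}\le C\mathcal E_n,
\]
where the second bound comes from Theorem~\ref{th:main}. The triangle inequality
completes the proof.
\end{proof}

\section{Conclusions and future developments}\label{sec:concl}

On uniform dyadic periodic grids, and for the data of Theorem~\ref{th:pde},
equation \eqref{eq:pde} can be integrated with $\DT$ proportional to $h$, first
order accuracy in $H^{-1}$, and a bounded number of operations per node and time
step. The bound on the work depends only on the dimension. In particular, it is
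unaffected by the zeros of $D$ and by singularities of the free boundary. The
complexity observed experimentally by \citet{DSS} is thus attainable for every
nonnegative locally integrable diffusivity, although by a different algorithm; we
make no claim about their Newton--Krylov method.

The result has three limitations. First, the cycle index in \eqref{eq:gamma} and
the number $p_0$ are very large, and we report no numerical tests. Whether small
values work in practice remains to be studied. Second, the count treats the scalar
equation $\Phi(z)+\lambda z=y$ as one exact operation. Third, the computed $U^n$
conserves mass but need not satisfy the maximum principle.

The geometries that arise in the applications of \citet{DSS} call for an extension
to finite elements on general domains. The main difficulty there is
Proposition~\ref{prop:fine}, whose proof uses the translation invariance of the
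grid.

\end{document}
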